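# Why Is It Hard to Find a Less Discriminatory Algorithm? A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm can be liable for discrimination if another decision rule would have served it equally well with a smaller disparity between groups. Laufer, Raghavan and Barocas showed that deciding whether such a *less discriminatory algorithm* (LDA) exists is NP-complete, even when the population is fully known. We give a simpler proof of this theorem. The reduction is a table with three kinds of rows, its verification takes one paragraph, and it works for every positive weight on false positives. We also derive their utility threshold for randomized classifiers from a single inequality, and correct a formula in its statement.

## 1 Introduction

Under U.S. disparate impact doctrine, a business justification does not settle a case. The plaintiff may still prevail by exhibiting a policy that meets the same need with less disparity. When the policy is a classifier, this becomes a computational question: given a baseline, is there a classifier with at least the same utility and a strictly smaller gap in selection rates?

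Laufer, Raghavan and Barocas [9] identify two limits on this search. Above a certain utility, the gap cannot be closed completely. And among deterministic classifiers, deciding whether any improvement exists is NP-complete.

**What makes the hardness proof long.** The reduction in [9] starts from a signed version of Subset Sum. It assigns integers to groups according to their signs, doubles them to set up a parity argument, and solves an inequality for a padding parameter. Correctness is then established through a lemma and four claims.

**What we do in this paper.** We reprove both results, keeping their numbering from [9]. The hardness theorem is our main subject.

- In Section 2, we obtain the utility threshold from one inequality and its equality case.
- In Section 3, we give the simpler reduction. All the Subset Sum items go in one group, the target is the other group's head start, and the baseline overshoots the target by one person. No signs, parity argument or intermediate lemmas are needed.

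The only outside result we use is the NP-completeness of Subset Sum. Complete proofs are in Appendices A and B.

### 1.1 Related Literature

**Less discriminatory alternatives.** Black et al. [3] argue that firms should have a duty to search for LDAs, and Gillis et al. [6] carry out such a search over linear classifiers. Dai et al. [4] minimize disparity efficiently when each record can be classified separately. The closest work is [9], which contains the only earlier proof of the hardness theorem that we know. We retain three of its ideas: reducing from Subset Sum, giving the baseline the smallest possible nonzero disparity, and balancing the groups with a feature value too costly to select.

**Hardness from indivisibility.** Kleinberg et al. [8] earlier used Subset Sum to prove hardness of fair integral risk assignment. A status quo that holds one extra item of roughly the target value is a device from hardness proofs for Pareto optimality in fair division; see Aziz et al. [2]. Agarwal and Deshpande [1] study what randomization adds to fair classification.

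**Accuracy and parity.** Zhao and Gordon [10] show that, under demographic parity, the two groups' error rates sum to at least the gap in base rates. The inequality behind Theorem 1 is a cost-weighted version of their argument. The two kinds of error that make it tight are those identified in [9].

## 2 Mathematical Limits

### 2.1 A Working Formalism

We use the model of [9]. Each person in a finite population has a feature value $x$, a group $g\in\{1,2\}$ and a label $y\in\{0,1\}$. Group $g$ has $n_g$ members, of whom a fraction $\mathrm{BR}_g$ are positive. In total there are $n_+$ positives and $n_-$ negatives.

A classifier $h$ selects a fraction $\mathrm{SR}_g(h)$ of group $g$. For a weight $\lambda>0$, its disparity and utility are

$$
\Delta(h)=\mathrm{SR}_1(h)-\mathrm{SR}_2(h),\qquad U(h)=\mathrm{TPR}(h)-\lambda\,\mathrm{FPR}(h),
$$

where TPR and FPR are the true and false positive rates. The firm's baseline classifier is $h^0$.

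### 2.2 The Utility Threshold

In this subsection, as in the corresponding part of [9], classifiers may be randomized and may depend on $g$ and $y$. In particular, the perfect classifier $h^*=y$ is available.

**Theorem 1.** *Suppose $\delta:=\mathrm{BR}_1-\mathrm{BR}_2>0$, and let $c=\min\{n_1/n_+,\ \lambda n_2/n_-\}$. Then*

$$
\min\{|\Delta(h)| : U(h)\ge U(h^0)\}=\max\left\{0,\ \delta-\frac{1-U(h^0)}{c}\right\}.
$$

*In particular, a zero-disparity classifier with utility at least $U(h^0)$ exists if and only if $U(h^0)\le U^*:=1-c\delta$.*

The proof is in Appendix A. The intuition is that $h^*$ has disparity $\delta$, and removing one unit of disparity costs at least $c$ units of utility.

The threshold $U^*$ is that of [9]. Above the threshold, the statement in [9] gives the minimum disparity as $1-c(\Delta(h^*)-\Delta(h^0))$. This cannot hold as printed: for $h^0=h^*$ it equals $1$, whereas the minimum is $\delta$. Theorem 1 gives the correct value, which agrees with the frontier described in their proof.

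## 3 Computational Hardness

**Distributional setting.** Classifiers are now deterministic maps $h:\mathbf X\to\{0,1\}$ on a finite set of feature values. The firm knows $\sigma(x)=\mathbf P[y=1\mid x]$ and $\rho_g(x)=\mathbf P[x\mid g]$. Utility also depends on the group shares $\pi_g=\mathbf P[g]$, which are left implicit in [9]. Our result holds whether the shares are part of the input or fixed at $1/2$. All input numbers are rationals written in binary.

**Definition 1 (Full-information LDA [9]).** An *LDA* for $h^0$ is a classifier $h$ with $U(h)\ge U(h^0)$ and $|\Delta(h)|<|\Delta(h^0)|$. The *full-information LDA problem* asks, given $\langle\mathbf X,\sigma,\rho_g,h^0\rangle$, whether one exists.

**Theorem 2.** *The full-information LDA problem is NP-complete, both for every fixed rational $\lambda>0$ and when $\lambda$ is part of the input.*

The proof is in Appendix B.

**Two conventions for utility.** The main text of [9] defines utility by rates, as we do, but its reduction computes utility from counts of true and false positives. The difference matters. Under the rate definition, their baseline has utility at most $1/3$, while selecting everyone has utility $1-\lambda$ and zero disparity. For $\lambda\le 2/3$, their constructed instance therefore always has an LDA. Our instances have $n_+=n_-$, so the two utilities are proportional and one proof covers both.

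**Implications.** On our instances, the least absolute disparity attainable without losing utility is either $0$ or $1/N$, where $N$ is the size of each group. Approximating it within any multiplicative factor is therefore NP-hard. Unless P = NP, the $(1+\epsilon)$-approximation asserted in [9], whose proof is deferred there, cannot run in time polynomial in the length of the binary input. Since $N$ may be exponentially large, this does not rule out additive approximation or algorithms polynomial in the number of people.

## 4 Conclusion

Both limits on the search for LDAs have short explanations. For randomized classifiers, parity has a fixed price per unit. For deterministic classifiers, a baseline that misses parity by one person can be improved only by reaching parity exactly, and doing so can require solving Subset Sum.

## A Supplementary Materials on Mathematical Limits

### A.1 Proof of Theorem 1

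Suppose that, in expectation, $h$ rejects $a$ positives of group 1 and selects $d$ negatives of group 2. Then $\mathrm{SR}_1(h)\ge\mathrm{BR}_1-a/n_1$ and $\mathrm{SR}_2(h)\le\mathrm{BR}_2+d/n_2$, so

$$
1-U(h)\ \ge\ \frac{a}{n_+}+\frac{\lambda d}{n_-}\ \ge\ c\left(\frac a{n_1}+\frac d{n_2}\right)\ \ge\ c\,\bigl(\delta-\Delta(h)\bigr).
$$

Hence $U(h)\ge U(h^0)$ implies $|\Delta(h)|\ge s:=\max\{0,\ \delta-(1-U(h^0))/c\}$. Note that $0\le s\le\delta$.

To attain $s$, modify $h^*$ in one way. If $c=n_1/n_+$, reject each positive of group 1 with probability $(\delta-s)/\mathrm{BR}_1$. Otherwise, select each negative of group 2 with probability $(\delta-s)/(1-\mathrm{BR}_2)$. These are valid probabilities because $\delta\le\min\{\mathrm{BR}_1,1-\mathrm{BR}_2\}$. The resulting classifier has disparity $s$ and utility $1-c(\delta-s)\ge U(h^0)$. ∎

## B Supplementary Materials on Computational Hardness

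### B.1 Intuition for the Reduction

One large block of positives must be selected, and it gives group 1 a lead of $t$ people. Group 2 can catch up only through blocks of negatives whose sizes are the Subset Sum items. The baseline uses an extra block of size $t+1$. To do better, a classifier must hit $t$ exactly.

### B.2 Proof of Theorem 2

**Membership in NP.** The certificate is the list of values $h(x)$. With $P(x)=\pi_1\rho_1(x)+\pi_2\rho_2(x)$, we have

$$
\Delta(h)=\sum_x h(x)\bigl(\rho_1(x)-\rho_2(x)\bigr),\qquad
U(h)=\frac{\sum_x h(x)P(x)\sigma(x)}{\sum_x P(x)\sigma(x)}-\lambda\,\frac{\sum_x h(x)P(x)(1-\sigma(x))}{\sum_x P(x)(1-\sigma(x))}.
$$

Both can be computed exactly in polynomial time, for $h$ and for $h^0$.

**Building a population.** Fix $\lambda>0$. We reduce from Subset Sum, which is NP-complete [5, 7]: given positive integers $w_1,\dots,w_m,t$ in binary, decide whether some $S\subseteq\{1,\dots,m\}$ has $w(S):=\sum_{i\in S}w_i=t$.

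Add one more item $w_0=t+1$, and put

$$
W=w_0+\dots+w_m,\qquad L=(\lceil\lambda\rceil+1)W,\qquad N=2L+t.
$$

Then $L>W\ge t+1$ and $N>\lambda(t+1)$. Take the following population.

| Feature value $x$ | People in group 1 | People in group 2 | Label $\sigma(x)$ |
|:--|:-:|:-:|:-:|
| $p$ | $L+t$ | $L$ | $1$ |
| $i=0,1,\dots,m$ | $0$ | $w_i$ | $0$ |
| $z$ | $L$ | $L+t-W$ | $0$ |

Each group has $N$ members, and there are $N$ positives and $N$ negatives. Thus $\pi_g=1/2$, and $\rho_g$ is the column for group $g$ divided by $N$. The instance can be written down in polynomial time.

Identify a classifier with the set of feature values it selects, and let the baseline be $h^0=\{p,0\}$.

**Identifying the LDAs.** If $h$ selects $F(h)$ negative people, then $U(h)=h(p)-\lambda F(h)/N$. In particular,

$$
U(h^0)=1-\frac{\lambda(t+1)}{N}>0,\qquad \Delta(h^0)=-\frac1N .
$$

So $U(h)\ge U(h^0)$ exactly when $h$ selects $p$ and at most $t+1$ negatives. Since $z$ holds more than $t+1$ negatives, these classifiers are precisely the sets $h=\{p\}\cup S$ with $S\subseteq\{0,\dots,m\}$ and $w(S)\le t+1$. For such an $h$,

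$$
\Delta(h)=\frac{t-w(S)}{N}.
$$

The numerator is an integer, so $|\Delta(h)|<1/N$ exactly when $w(S)=t$. This equation forces $0\notin S$, because $w_0>t$. The LDAs are therefore exactly the sets $\{p\}\cup S$ in which $S$ solves the Subset Sum instance. ∎
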